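# Sharp signal detection for inverse problems beyond Gaussian asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax type II error β for signal detection over an ellipsoid in a multi-dimensional inverse problem. The classical sharp asymptotics require a bounded signal-to-noise ratio and negligible weights. We remove both requirements. For a large signal-to-noise ratio, an explicit statistic determines β up to a power of ln(1/β), uniformly over all operators and ellipsoids. For a bounded one, the departure from the Gaussian formula is carried by a bounded number of frequencies. We characterize the Gaussian case and obtain closed non-Gaussian formulas for severely ill-posed problems.

## 1 Introduction

Let $K$ be a bounded injective operator between two Hilbert spaces, and suppose that we observe
$$Y=Kf+\epsilon\xi, \tag{1.1}$$
where $\xi$ is a Gaussian white noise and $\epsilon>0$. We want to test, at a given level $\alpha$,
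$$H_0: f=0\quad\text{against}\quad H_1: f\in\Theta,\ \|f\|\ge r, \tag{1.2}$$
where $\Theta$ is an ellipsoid. The quantity of interest is the smallest achievable value $\beta(\alpha)$ of the maximal type II error.

For direct observations, the sharp asymptotics of $\beta(\alpha)$ go back to Ermakov [4] and Ingster [6]. They were extended to inverse problems by Ingster, Sapatinas and Suslina [8], and to the multi-dimensional framework by Ingster, Laurent and Marteau [7]. The main theorem of [7] involves a signal-to-noise ratio $u$ and a sequence of weights. It gives a Gaussian formula for $\beta(\alpha)$ when $u$ is bounded and the weights are uniformly small. When $u\to\infty$, it only asserts that $\beta(\alpha)\to0$. In the severely ill-posed examples of [7] and [8] the weights are not small, and sharp asymptotics of the error are not obtained.

Small errors have been studied in particular situations. For Sobolev ellipsoids of smoothness $s$ in the direct model, Ermakov [5] proved that $\ln\beta(\alpha)$ is equivalent to $-u^2/2$ when $u\to\infty$ and $r=o(\epsilon^{2s/(2s+1)})$. In a narrower zone he found an equivalent of $\beta(\alpha)$ itself, which is more precise there than our result. See [9] for an account and an adaptive version. Non-asymptotic results, with radii determined up to constants, are given in [1], [12], [14] and, with the optimal dependence on both errors, in [10].

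Our goal is to describe $\beta(\alpha)$ with no condition on the weights and no restriction on the growth of $u$. The main tool is a test whose filter is selected from the data. In severely ill-posed problems, we show that quadratic tests with a deterministic filter are in general not sharp.

Section 2 presents the model and the main theorem. Section 3 applies it to severely ill-posed problems, and Section 4 contains the proofs.

## 2 Testing with arbitrary weights in an inverse problem framework

### 2.1 The multi-dimensional sequence model

As in [7], we work in a singular basis of $K$, where (1.1) becomes
$$y_k=b_k\theta_k+\epsilon\xi_k,\qquad k\in\mathbb N_*^d,$$
with independent standard Gaussian $\xi_k$. The alternative is $\sum a_k^2\theta_k^2\le R^2$, $\sum\theta_k^2\ge r^2$. We only assume that the $b_k$ are non-zero and bounded, that $0<a_k\to\infty$, and that $0<r\min a_k<R$. All of $a,b,R,r,d$ may depend on $\epsilon$.

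Operations on sequences are coordinatewise, and $\|\cdot\|$ is the $\ell^2$ norm. A *filter* is a non-negative sequence with finite support. Set
$$X=y/\epsilon=\mu+\xi,\qquad p_k=\frac{\epsilon^2}{r^2b_k^2},\qquad q_k=\frac{a_k^2r^2}{R^2}-1 .$$
The alternative then reads $\mu^2\in V$, where
$$V=\{v\ge0:\ \langle p,v\rangle\ge1,\ \langle p(1+q),v\rangle\le1\}.$$
For $z>0$, consider the filter $g_z=p(1-zq)_+$. Since $\langle pq,v\rangle\le0$ on $V$,
$$\langle g_z,v\rangle\ge1\qquad\forall v\in V,\ \forall z>0. \tag{2.1}$$
We call a filter $v$ *saturated* if $\langle p,v\rangle=1$ and $\langle pq,v\rangle=0$. Saturated filters belong to $V$.

### 2.2 The minimax type II error

A test $\psi$ takes values in $[0,1]$. We set
$$\beta(\psi)=\sup_{\mu^2\in V}\mathbb E_\mu(1-\psi),\qquad \beta(\alpha)=\inf_{\mathbb E_0\psi\le\alpha}\beta(\psi).$$
Let $\Phi$ be the standard Gaussian distribution function and $H^{(\alpha)}=\Phi^{-1}(1-\alpha)$. Let $\tilde v$ be the element of $V$ of smallest norm, and put
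$$u=\|\tilde v\|/\sqrt2,\qquad \omega_0=\max_k\tilde v_k/(2u).$$
Theorem 1 of [7] and Theorem 4.1 of [8] state that $\beta(\alpha)\to1-\alpha$ if $u\to0$, that $\beta(\alpha)\to0$ if $u\to\infty$, and that
$$\beta(\alpha)=\Phi(H^{(\alpha)}-u)+o(1) \tag{2.2}$$
if $u=\mathcal O(1)$ and $\omega_0\to0$.

### 2.3 Main result

For a filter $w$ and $\lambda\in\mathbb R$, let
$$S_{w,\lambda}(x)=\frac12\Big(\sum_k\big[w_kx_k^2-\ln(1+w_k)\big]-\lambda\Big).$$
A pair $\pi=(\lambda,z)$ of positive numbers is *admissible* if all the coordinates of $c=\lambda g_z$ are smaller than 1. We attach to it the filter $w=c/(1-c)$ and the statistic $S_\pi=S_{w,\lambda}$. Our test is
$$\Psi_\alpha=\mathbf 1_{\{S>t^{(\alpha)}\}},\qquad S=\inf_{\pi\in\mathcal D}S_\pi(X),\qquad \mathcal D=\{\pi\text{ admissible}:\ \lambda\ge\max(1,\langle c,w\rangle)\}.$$
Here $t^{(\alpha)}$ is the smallest $t$ such that $\mathbb P_0(S>t)\le\alpha$. For large $u$, the set $\mathcal D$ is non-empty and $S$ involves finitely many observations.

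By Lemma 1 below, there is an admissible pair $\pi^*$ for which $v^*=w^*(1+w^*)$ is saturated. We put
$$U^2=\sum_k\big[w_k^{*2}-w_k^*+\ln(1+w_k^*)\big],\qquad \sigma^2=\tfrac12\|w^*\|^2,\qquad \varpi=\max_kw_k^*/\sigma .$$
One has $U\to\infty$ if and only if $u\to\infty$, and then $\ln u$ and $\ln U$ are of the same order.

Finally, for $I\subset\mathbb N_*^d$, let $\beta^I(\alpha)$ be the minimax error for the same alternative in the model
$$X_k=\mu_k+\xi_k\quad(k\in I),\qquad X_k=\mu_k^2/\sqrt2+\xi_k\quad(k\notin I). \tag{2.3}$$
Since $V$ is convex, $\beta^\emptyset(\alpha)=\Phi(H^{(\alpha)}-u)$. Formula (2.2) thus corresponds to $I=\emptyset$.

**Theorem 1.** *Let $\alpha\in]0,1[$.*

1. *There are an absolute constant $C$ and a number $u_0$, depending only on $\alpha$, such that for $u\ge u_0$*
$$u^{-C}e^{t^{(\alpha)}}\le\beta(\alpha)\le\beta(\Psi_\alpha)\le u^{C}e^{t^{(\alpha)}}. \tag{2.4}$$
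*Moreover $t^{(\alpha)}=-U^2/2+\mathcal O(U)$, and both $\beta(\alpha)$ and $\beta(\Psi_\alpha)$ are of the form*
$$\Phi\Big(-\sqrt{-2t^{(\alpha)}}+\mathcal O(U^{-1}\ln U)\Big), \tag{2.5}$$
*with constants depending only on $\alpha$.*

2. *For all $\delta>0$ and $u_1\ge1$ there are $M,\tau>0$, depending only on $(\alpha,\delta,u_1)$, with the following property. If $1/u_1\le u\le u_1$, then the set*
$$I=\{k:\ g_{z,k}>\tau\text{ for some }z\text{ with }\|g_z\|\le M\}$$
*has at most $2M^2/\tau^2$ elements, and $|\beta(\alpha)-\beta^I(\alpha)|\le\delta$.*

3. *(a) If $u\to\infty$, the relation*
$$\beta(\alpha)=\Phi\big(\tfrac\sigma UH^{(\alpha)}-U+o(1)\big) \tag{2.6}$$
*holds for every level $\alpha$ if and only if $\varpi\to0$.*

   *(b) If $u$ stays in a compact subset of $]0,\infty[$, then (2.2) holds for every level $\alpha$ if and only if $\omega_0\to0$.*

Item 1 is the central statement. It determines $\beta(\alpha)$ up to a fixed power of $\ln(1/\beta(\alpha))$, for every operator and every ellipsoid. In particular it captures the term of order $U$ in $\ln\beta(\alpha)$, which carries the dependence on the level and is not Gaussian in general. The remainder in (2.5) is inside $\Phi$, so the formula remains informative however small the error is. The proof gives $C=153$, which we have not tried to optimize.

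Item 2 is a reduction rather than a closed formula. Its proof also replaces (2.3) by a model in which the number of observations is bounded in terms of $(\alpha,\delta,u_1)$. In item 3(b), sufficiency is the theorem of [7] and [8]; our contribution is the converse.

## 3 Sharp asymptotics for severely ill-posed problems

In this section $b_l=\prod_je^{-t_jl_j}$, where $t_1>0$ and $t_1>t_j\ge0$ for $j\ge2$. The ellipsoid is given by $a_l^2=A(n(l))$, according to Table 1. These are the settings of Propositions 3 (isotropic case), 4 and 6 of [7]. The parameters $d,s,t_j,R$ are fixed.

| Space | $n(l)$ | $A(n)$ |
|---|---|---|
| Tensor product, super-smooth | $\sum_jl_j$ | $e^{2sn}$ |
| Tensor product, ordinary smooth | $\prod_jl_j$ | $n^{2s}$ |
| Sobolev | $\sum_jl_j$ | $n^{2s}$ |

*Table 1: The three smoothness constraints.*

### 3.1 The minimax error

Let $l(n)$ be the index of the form $(l_1,1,\dots,1)$ such that $n(l)=n$. Define an integer $m$ and $\vartheta\in[0,1[$ by $R^2/r^2=(1-\vartheta)A(m)+\vartheta A(m+1)$, and set
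$$\rho_0=\sqrt{1-\vartheta}\,\frac{rb_{l(m)}}\epsilon,\qquad \rho_1=\sqrt\vartheta\,\frac{rb_{l(m+1)}}\epsilon,\qquad \rho^2=\rho_0^2+\rho_1^2 .$$

**Proposition 1.** *Assume that $r\to0$ and $\rho\to\infty$. Then both $\beta(\alpha)$ and $\beta(\Psi_\alpha)$ are of the form*
$$\Phi\big(Q^{(\alpha)}-\rho+o(1)\big),$$
*where $Q^{(\alpha)}$ is the $1-\alpha$ quantile of $(\rho_0|\xi_0|+\rho_1|\xi_1|)/\rho$, with $\xi_0,\xi_1$ independent standard Gaussian variables.*

The error is thus governed by two consecutive frequencies in the most ill-posed direction. The quantile $Q^{(\alpha)}$ depends on $\vartheta$, and hence oscillates as $r\to0$.

### 3.2 Tests with a deterministic filter

**Proposition 2.** *Assume in addition that $\vartheta$ stays in a compact subset of $]0,1[$. Let $\psi=\mathbf 1\{\langle\gamma,y^2\rangle>t\}$ be level-$\alpha$ tests, with deterministic filters $\gamma$ and thresholds $t$ depending on $\epsilon$. Then*
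$$\liminf\big[\Phi^{-1}(\beta(\psi))-\Phi^{-1}(\beta(\alpha))\big]>0 .$$

This applies in particular to the statistic used in [7] and [8].

## 4 Proofs

### 4.1 Preliminary results

For any filter $w$ and $c=w/(1+w)$, a Gaussian integration gives
$$\mathbb E_\mu e^{-S_{w,\lambda}}=e^{(\lambda-\langle c,\mu^2\rangle)/2}. \tag{4.1}$$
Bounds of this kind underlie the quadratic detectors of [3]. For a filter $\gamma$, write $T_\gamma=\langle\gamma,X^2-1\rangle$. If $\|\gamma\|\le\eta$, then $\mathbb E_\mu e^{-sT_\gamma}\le e^{s^2\eta^2}$ for $s\ge0$, and $\mathbb E_0e^{T_\gamma/(4\eta)}\le2$. Hence, for all $\mu$ and $y>0$,
$$\mathbb P_\mu(T_\gamma\le-2\eta\sqrt y)\le e^{-y},\qquad \mathbb P_0(T_\gamma\ge\eta y)\le2e^{-y/4}. \tag{4.2}$$

Let $\bar{\mathbb P}_v$ be the law of $X$ when $\mu_k=\pm\sqrt{v_k}$ with independent uniform signs. Its density with respect to $\mathbb P_0$ is $L_v=\prod e^{-v_k/2}\cosh(\sqrt{v_k}X_k)$. Averaging a test over sign changes preserves its level and does not increase $\beta(\psi)$. We may therefore restrict attention to *even* tests, for which $\mathbb E_\mu\psi=\bar{\mathbb E}_{\mu^2}\psi$.

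Since $\ln\cosh y>y^2/2-y^4/12$ for $y\ne0$, we have $-\mathbb E_0\ln L_v=\sum\mathcal K(v_k)$, where $\mathcal K$ is continuous, $\mathcal K(0)=0$ and $\mathcal K(t)<t^2/4$ for $t>0$. The data processing inequality, applied with $v=\tilde v$, yields
$$\ln(1/\beta(\alpha))\le(u^2/2+\ln2)/(1-\alpha). \tag{4.3}$$

We will often use that $\langle c,v\rangle=\lambda$ whenever $c=\lambda g_z$ and $v$ is saturated and supported in the support of $c$.

**Lemma 1.** *For every real sequence $x$ there is an admissible pair such that $w^2x^2+w$ is saturated. Moreover $\tilde v=2u^2g_{\tilde z}$ for some $\tilde z>0$.*

*Proof.* Let $j_k(c)=\int_0^c\big[x_k^2t^2/(1-t)^2+t/(1-t)\big]dt$ for $c<1$, and $j_k(c)=\infty$ otherwise. Then $j_k(c)\ge c^2/2$. On $\mathbb R_+^2$, consider
$$J(\lambda,\nu)=\sum_kj_k\big(p_k(\lambda-\nu q_k)_+\big)-\lambda .$$
This function is lower semi-continuous, and it is coercive because some $q_k$ is negative. Its minimum is negative, since $J(t,t)=-t+\mathcal O(t^2)$. So $\lambda>0$ at a minimizer. Also $\nu>0$, because $\inf p_k>0$ gives $J(\lambda,0)=\infty$.

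Near the minimizer the sum is finite and continuously differentiable. With $z=\nu/\lambda$, the equation $\nabla J=0$ says that $w^2x^2+w$ is saturated.

The same argument with $j_k(c)=c^2/2$ produces a saturated $c=\lambda g_{\tilde z}$. Then $\|c\|^2=\lambda\le\langle c,v\rangle$ for all $v\in V$. Thus $c=\tilde v$ and $\lambda=2u^2$. ∎

Suppose that an admissible pair satisfies $\langle c,w\rangle\le\lambda$. From $c\le w=c+cw$ and $\lambda\le\langle c,\tilde v\rangle\le\sqrt2u\|c\|$, we get
$$\|c\|^2\le\lambda\le2u^2,\qquad\|w\|\le\sqrt\lambda+\lambda. \tag{4.4}$$
This applies to $\pi^*$, which is given by Lemma 1 with $x\equiv1$ and satisfies $\lambda^*=\langle c^*,v^*\rangle=2\sigma^2$. Using also $\|\tilde v\|\le\|v^*\|$ and $0\le w-\ln(1+w)\le w^2/2$, we obtain
$$\sigma\le U\le\sqrt2\sigma,\qquad\sigma\le u\le\sigma+\sqrt2\sigma^2,\qquad S_{\pi^*}=\sigma\zeta-U^2/2. \tag{4.5}$$
Here $\zeta=T_{w^*}/(2\sigma)$ has mean 0 and variance 1 under $\mathbb P_0$.

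Next we describe the family $(g_z)$. The function $z\mapsto\|g_z\|$ is convex and tends to infinity at $0$ and at $\infty$. So $\mathcal Z_M=\{z:\|g_z\|\le M\}$, if non-empty, is an interval $[z_0,z_1]$ with $\|g_{z_0}\|=\|g_{z_1}\|=M$.

The coordinate $g_{z,k}$ is non-decreasing in $z$ if $q_k\le0$, and non-increasing otherwise. Hence on $\mathcal Z_M$ we have $g_z\le\bar g:=\max(g_{z_0},g_{z_1})$, which is a filter with $\|\bar g\|^2\le2M^2$. For the same reason, $\phi(z)=\|g_z-g_{z_0}\|^2$ is continuous and non-decreasing, takes values in $[0,2M^2]$, and satisfies
$$\|g_z-g_{z'}\|^2\le|\phi(z)-\phi(z')|. \tag{4.6}$$

**Lemma 2.** *Let $v\ge0$ and let $\gamma$ be a filter with $\|\gamma\|^2\le1/10$. The Kullback–Leibler divergence of $\bar{\mathbb P}_v$ from $\bar{\mathbb P}_{v+\gamma}$ is at most $5\|\gamma\|^2$. Moreover, for $0\le\chi\le1$,*
$$\bar{\mathbb E}_v\chi\le e\,\bar{\mathbb E}_{v+\gamma}\chi+e^{-1/(40\|\gamma\|^2)}.$$

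*Proof.* We have $\ln(d\bar{\mathbb P}_{v+\gamma}/d\bar{\mathbb P}_v)=\sum(\Lambda_k-\gamma_k/2)$, where
$$0\le\Lambda_k=\ln\frac{\cosh(\sqrt{v_k+\gamma_k}X_k)}{\cosh(\sqrt{v_k}X_k)}\le\frac{\gamma_k}2\min\Big(X_k^2,\frac{|X_k|}{\sqrt{v_k}}\Big).$$
Treating $v_k\le1$ and $v_k>1$ separately, we see that $\Lambda_k^2$ has mean at most $5\gamma_k^2$ under both laws. Then
$$e^{\gamma_k/2}=\bar{\mathbb E}_ve^{\Lambda_k}\le1+\bar{\mathbb E}_v\Lambda_k+\tfrac12e^{\gamma_k/2}\,\bar{\mathbb E}_{v+\gamma}\Lambda_k^2$$
gives $\bar{\mathbb E}_v\Lambda_k\ge\gamma_k/2-5\gamma_k^2$. This proves the first claim.

The log-likelihood ratio can be smaller than $-1$ only if $\sum(\Lambda_k-\bar{\mathbb E}_v\Lambda_k)<-1/2$. Since $\Lambda_k\ge0$, we have $\bar{\mathbb E}_ve^{-s(\Lambda_k-\bar{\mathbb E}_v\Lambda_k)}\le e^{5s^2\gamma_k^2/2}$ for $s\ge0$. This event therefore has probability at most $e^{-1/(40\|\gamma\|^2)}$, and the second claim follows. ∎

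Gaussian priors are classical in this problem [4], but they satisfy the constraints only approximately. The next lemma restores the constraints exactly, at a cost that does not depend on the dimension. The projected random walk is an idea borrowed from Lovett and Meka [13]; see [11] for a related use of stochastic localization.

**Lemma 3.** *Let $Z\sim\mathcal N(y,I_n)$ and let $\ell:\mathbb R^n\to\mathbb R^2$ be linear. The mean squared distance from $Z$ to $\{y':\ell(y'^2)=\ell(y^2+1)\}$ is at most 8.*

*Proof.* Write $Z=y+G_1+\dots+G_N$ with independent $G_j\sim\mathcal N(0,I_n/N)$. Set $Z_0=y$ and $Z_j=Z_{j-1}+D_j$, where $D_j=(I_n-P_j)G_j$ and $I_n-P_j$ is the orthogonal projection onto the kernel of $h\mapsto\ell(Z_{j-1}h)$. Since $P_j$ has rank at most 2, we have $\mathbb E\|Z-Z_N\|^2\le2$.

Let $s_k=N^{-1}\sum_j(P_j)_{kk}\ge0$, so that $\sum_ks_k\le2$. Let $Z'$ have the signs of $Z_N$ and satisfy $Z'^2=Z_N^2+s$. Then $\|Z'-Z_N\|^2\le2$, and hence $\mathbb E\|Z-Z'\|^2\le8$. Furthermore
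$$\ell(Z'^2)-\ell(y^2+1)=\ell\Big(\sum_j\big(D_j^2-\mathbb E[D_j^2\mid G_1,\dots,G_{j-1}]\big)\Big).$$
This martingale sum is $\mathcal O(N^{-1/2})$ in $L^2$. Any weak limit of the laws of $(Z,Z')$ as $N\to\infty$ gives the result. ∎

The last lemma is a change of measure, in the spirit of the converse bounds of information theory.

**Lemma 4.** *Let $w$ be a filter, $c=w/(1+w)$, and let $0\le\chi\le1$ vanish outside $\{S_{w,\lambda}\ge t\}$. Let $\mathcal A$ be a set of vectors $m$, supported in the support of $w$, such that $\langle c,m^2\rangle\le\lambda$ and $\mathbb E_m\chi\le B$. For independent standard Gaussian sequences $X,Z$, set*
$$\Xi=wX+\sqrt wZ,\qquad\Delta=\inf_{m\in\mathcal A}\big\|(\Xi-m)/\sqrt{1+w}\big\|.$$
*Then $\mathbb E[\chi(X)\mathbf 1_{\{\Delta\le D\}}]\le e^{D^2/2}\sqrt{Be^{-t}}$ for all $D>0$.*

*Proof.* Given $\Xi=m$, the law of $X$ is $\mathbb Q_m=\bigotimes_k\mathcal N\big(m_k/(1+w_k),1/(1+w_k)\big)$. A direct computation gives
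$$d\mathbb P_m/d\mathbb Q_m=\exp\big(S_{w,\lambda}+(\lambda-\langle c,m^2\rangle)/2\big).$$
Thus $\int\chi\,d\mathbb Q_m\le Be^{-t}$ for $m\in\mathcal A$. By the Cauchy–Schwarz inequality,
$$\int\chi\,d\mathbb Q_\Xi\le\sqrt{Be^{-t}}\exp\Big(\tfrac12\big\|(\Xi-m)/\sqrt{1+w}\big\|^2\Big).$$
It remains to minimize over $m\in\mathcal A$ and to integrate over $\{\Delta\le D\}$. ∎

### 4.2 Proof of Theorem 1, item 1

Throughout, $u$ exceeds a large constant depending only on $\alpha$. By (4.5), $\lambda^*\ge u$, so $\pi^*\in\mathcal D$.

**Discretization.** By (4.4), every $\pi\in\mathcal D$ satisfies $1\le\lambda\le2u^2$, $z\in\mathcal Z_1$ and $\|w\|\le4u^2$. We take $M=1$ in the definition of $\bar g$ and $\phi$. Then
$$w=c(1+w)\le\bar w:=2u^2(1+4u^2)\bar g,\qquad\|\bar w\|\le u^5 .$$

Fix $v\in V$ and put $\phi_v(z)=\min\big(1,\sum_{q_k\le0}g_{z,k}v_k\big)$. This function is continuous and non-decreasing. Partition $\mathcal D$ according to the half-open square of the grid of mesh $4^{-j}$ that contains $(\lambda,\phi(z)+\phi_v(z))$. This gives nested partitions, with at most $u^316^j$ *cells* in generation $j$.

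For a given cell, let $\underline w$ and $\underline c=\underline w/(1+\underline w)$ be the coordinatewise infima of $w$ and $c$, and let $\bar\lambda$ be the supremum of $\lambda$. We claim that, for $\pi$ in the cell,
$$\|w-\underline w\|\le u^72^{-j},\qquad\langle\underline c,v\rangle\ge\bar\lambda-u^34^{-j}. \tag{4.7}$$
Indeed, let $z'\le z''$ be the infimum and the supremum of $z$ on the cell, and let $\underline g=\min(g_{z'},g_{z''})$. Both $\phi$ and $\phi_v$ increase by at most $4^{-j}$ on $[z',z'']$, and $\underline c\ge(\bar\lambda-4^{-j})\underline g$. By (4.6), $\|c-\underline c\|\le(2u^2+1)2^{-j}$. The first bound follows from $w-\underline w=(c-\underline c)(1+w)(1+\underline w)$. The second follows from (2.1), which gives
$$\langle\underline g,v\rangle=\sum_{q_k\le0}g_{z',k}v_k+\sum_{q_k>0}g_{z'',k}v_k\ge\phi_v(z')+1-\phi_v(z'')\ge1-4^{-j}.$$

Let $j_0$ be the smallest integer with $2^{j_0}\ge u^{16}$. Generation $j_0$ has at most $u^{68}$ cells.

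**Upper bound.** Let $\mu^2\in V$, and use the cells built with $v=\mu^2$. For $\pi\in\mathcal D$, let $w^{(j)}$ be the filter $\underline w$ of its cell in generation $j$. Then $w^{(j)}$ increases to $w$. The increment $w^{(j+1)}-w^{(j)}$ has norm at most $u^72^{-j}$ and depends only on the cell of generation $j+1$.

Apply the first part of (4.2) to each increment, with $y=2^j$. Outside an event of $\mathbb P_\mu$-probability at most $\sum_{j\ge j_0}u^316^{j+1}e^{-2^j}\le e^{-u^3}$, we have
$$T_{w-w^{(j_0)}}\ge-2u^7\sum_{j\ge j_0}2^{-j/2}\ge-1\qquad\forall\pi\in\mathcal D .$$
Since $\ln(1+w)-\ln(1+\underline w)\le w-\underline w$, this implies $S_\pi\ge S_{\underline w,\bar\lambda}-1/2$ on every cell of generation $j_0$. Markov's inequality, (4.1) and (4.7) then give
$$\beta(\Psi_\alpha)\le e^{-u^3}+u^{68}e^{t^{(\alpha)}+1}.$$
By (4.3), $e^{-u^3}\le\beta(\Psi_\alpha)/2$. Hence $\beta(\Psi_\alpha)\le u^{69}e^{t^{(\alpha)}}$.

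**Lower bound.** Let $\psi$ be an even level-$\alpha$ test, and write $\beta=\beta(\psi)$. We use the cells of generation $j_0$ built with $v=\tilde v$, and choose a point $\pi^\circ$ in each of them. Let $\Omega$ be the set of $x$ such that
$$\|c^*x^2\|\le\lambda^*/8,\qquad\|\bar wx^2\|\le u^6,\qquad T_{w^\circ-\underline w}(x)\le1\ \text{ for every cell}.$$
Jensen's inequality gives $\mathbb E_0\|\gamma X^2\|^{16}\le C'\|\gamma\|^{16}$ for every filter $\gamma$, with $C'$ absolute. We have $\|c^*\|^2\le\lambda^*$, $\lambda^*\ge u$ and $\|w^\circ-\underline w\|\le u^{-9}$. Together with (4.2), this gives $\mathbb P_0(\Omega^c)\le u^{-7}$.

On $\Omega$, for every cell,
$$2(S_{\pi^\circ}-S_{\underline w,\bar\lambda})\le T_{w^\circ-\underline w}+\langle w^\circ-\underline w,c^\circ\rangle+4^{-j_0}\le2,$$
and therefore
$$S_{\underline w,\bar\lambda}\ge S-1 . \tag{4.8}$$

*Step 1.* Fix $x\in\Omega$. Let $\pi$ be given by Lemma 1, and set $v=w^2x^2+w$. We show that $\pi\in\mathcal D$. First, $\langle c,w\rangle\le\langle c,v\rangle=\lambda$. If $\lambda<1$, then $\|w\|\le2$ by (4.4), and (2.1) gives
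$$\lambda^*\le\langle c^*,v\rangle\le4\|c^*x^2\|+2\|c^*\|\le\lambda^*/2+2\sqrt{\lambda^*}.$$
This is impossible for $\lambda^*>16$.

*Step 2.* For each cell, let $\mathcal A$ be the set of $m$, supported in the support of $\underline w$, such that $\langle\underline c,m^2\rangle\le\bar\lambda$ and $\mathbb E_m(1-\psi)\le4\beta$. Define $\Delta$ as in Lemma 4, with the filter $\underline w$.

Consider the cell containing the pair $\pi$ of Step 1. Set $\underline v=\underline w^2x^2+\underline w$ and $\gamma=v-\underline v\ge0$. Then
$$\|\gamma\|\le u^{-9}(1+2u^6)\le u^{-2}.$$
Let $m$ be supported in the support of $\underline w$ and satisfy
$$\langle p,m^2\rangle=\langle p,\underline v\rangle,\qquad\langle pq,m^2\rangle=\langle pq,\underline v\rangle .$$
Then $m^2+\gamma$ is saturated and supported in the support of $c$. Hence $\langle\underline c,m^2\rangle\le\langle c,m^2+\gamma\rangle=\lambda\le\bar\lambda$. By Lemma 2 and (4.3),
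$$\mathbb E_m(1-\psi)\le e\beta+e^{-u^4/40}\le4\beta .$$
So every such $m$ belongs to $\mathcal A$.

Given $X=x$, we have $\Xi=\sqrt{\underline w}\,(\sqrt{\underline w}x+Z)$. Apply Lemma 3 on the support of $\underline w$, with $y=\sqrt{\underline w}x$ and the linear forms given by $p\underline w$ and $pq\underline w$. It yields $\mathbb E[\Delta^2\mid X=x]\le8$. Thus for each $x\in\Omega$, at least one cell satisfies $\mathbb P(\Delta\le4\mid X=x)\ge1/2$.

Let $\chi=(1-\psi)\mathbf 1_{\Omega\cap\{S\ge t\}}$. By (4.8), Lemma 4 applies to each cell with $t-1$ in place of $t$. Summing over the cells gives $\frac12\mathbb E_0\chi\le u^{68}e^8\sqrt{4\beta e^{1-t}}$. Consequently, for all $t$,
$$\mathbb P_0(S\ge t)\le\alpha+u^{-7}+u^{69}\sqrt{\beta e^{-t}}. \tag{4.9}$$

*Step 3.* For $x\in\Omega$ we have $\|\bar wx\|^2\le\|\bar w\|\,\|\bar wx^2\|\le u^{12}$. Since $S_\pi(x+h)\ge S_\pi(x)-\|wx\|\,\|h\|$, it follows that $S(x+h)\ge S(x)-1$ for $\|h\|\le u^{-6}$.

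The Gaussian isoperimetric inequality [2] states that the $\eta$-neighbourhood of a set of standard Gaussian measure $a$ has measure at least $\Phi(\Phi^{-1}(a)+\eta)$. Apply it to $\Omega\cap\{S\ge t^{(\alpha)}\}$, which depends on finitely many coordinates and has measure at least $\alpha-u^{-7}$. We get
$$\mathbb P_0(S\ge t^{(\alpha)}-1)\ge\Phi\big(\Phi^{-1}(\alpha-u^{-7})+u^{-6}\big)\ge\alpha+2u^{-7}.$$
With (4.9), this gives $\beta\ge u^{-153}e^{t^{(\alpha)}}$, and (2.4) is proved.

**Size of the threshold.** By (2.1), (4.1) and (4.5),
$$\mathbb P_0(\zeta>y)\le\alpha\ \Longrightarrow\ \ln\beta(\alpha)\le\sigma y-U^2/2. \tag{4.10}$$
For a converse, let $\psi$ be any level-$\alpha$ test. Apply Lemma 4 to $(w^*,\lambda^*)$ and $\chi=(1-\psi)\mathbf 1_{\{\zeta\ge y\}}$. Take for $\mathcal A$ the vectors supported in the support of $w^*$ whose square is saturated. Now $\Xi$ has independent $\mathcal N(0,v_k^*)$ coordinates, so Lemma 3 with mean zero gives $\mathbb E\Delta^2\le8\max w_k^*=8\varpi\sigma$. Choosing $D^2=\eta\sigma$, we obtain for all $y$ and $\eta>0$
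$$\mathbb P_0(\zeta\ge y)\le\alpha+\frac{8\varpi}\eta+\Big(\beta(\alpha)e^{U^2/2-\sigma(y-\eta)}\Big)^{1/2}. \tag{4.11}$$
Note that $\varpi\le\sqrt2$. Take for $y$ a large constant in (4.10), and for $\eta=-y$ a large constant in (4.11). Chebyshev's inequality then gives $\ln\beta(\alpha)=-U^2/2+\mathcal O(U)$.

Since $\ln u=\mathcal O(\ln U)$, the same expansion holds for $t^{(\alpha)}$. Finally, (2.5) follows from (2.4) and
$$\ln\Phi(-x)=-x^2/2+\mathcal O(\ln x)\quad\text{as }x\to\infty. \tag{4.12}$$
∎

### 4.3 Proof of Theorem 1, item 2

We use four facts, valid in every model (2.3), including the original one. As before, the signs of the $\mu_k$ are taken at random.

* **(F1)** For an alternative made of summable sequences $v$, the minimax error is the supremum of the Neyman–Pearson errors over finitely supported priors. This follows from the minimax theorem [15], since the risk is bilinear and the level-$\alpha$ tests form a convex weak-$*$ compact set. When finitely many coordinates are involved, the likelihood ratio is non-decreasing in $|X_k|$ for $k\in I$ and in $X_k$ for $k\notin I$. The Neyman–Pearson test can be chosen with the same property, and its power is then non-decreasing in $v$.
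* **(F2)** Adding a filter $\gamma$ of small norm to $v$ changes probabilities by at most $2\|\gamma\|$. This follows from Lemma 2 and Pinsker's inequality; a coordinate outside $I$ contributes $\gamma_k^2/4$ to the divergence.
* **(F3)** Multiplying a test of level $\alpha+\eta$ by $\alpha/(\alpha+\eta)$ restores the level and costs at most $\eta/\alpha$ in power.
* **(F4)** Let $\tilde X_k=(X_k^2-1)/\sqrt2$ for $k\in I$, and $\tilde X_k=X_k$ otherwise. For a filter $\gamma$, the statistic $\langle\gamma,\tilde X\rangle$ has mean $h=\langle\gamma,v\rangle/\sqrt2$ and variance at most $\|\gamma\|^2+3h\max\gamma_k$. It also satisfies the second bound in (4.2).

*Step 1: a polyhedral alternative.* Let $M\ge u_1$ be a large integer. Since $\|g_{\tilde z}\|=1/(\sqrt2u)$, we have $\tilde z\in\mathcal Z_M$. Also $I=\{k:\bar g_k>\tau\}$, so $|I|\le2M^2/\tau^2$.

Cut $\mathcal Z_M$ into $n=2M^4$ intervals on which $\phi$ increases by at most $M^{-2}$. Let $\underline g_i$ be the infimum of $g_z$ on the $i$-th interval. On the support of $\bar g$, round each ratio $\underline g_{i,k}/\bar g_k$ down to a multiple of $M^{-2}$.

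Group the indices of this support lying outside $I$ according to their $n$ rounded ratios. This gives at most $J=(M^2+1)^n$ blocks $B$. Discard the blocks with $\|\bar g\mathbf 1_B\|^2\le1/(JM^2)$. On $I$ and on the retained blocks, let $\ell_i$ be $\bar g$ times the $i$-th rounded ratio; elsewhere let $\ell_i=0$. By (4.6), for $z$ in the $i$-th interval,
$$0\le\ell_i\le g_z,\qquad\|g_z-\ell_i\|\le4/M .$$
On a retained block, each $\ell_i$ is a multiple of $e_B=\bar g\mathbf 1_B/\|\bar g\mathbf 1_B\|$, and $\max e_B\le\tau M\sqrt J$. Let $W$ be the set of summable $v\ge0$ such that $\langle\ell_i,v\rangle\ge1$ for all $i$.

*Step 2: replacing $V$ by $W$.* We show that, in any model (2.3), the minimax errors over $V$ and over $W$ differ by $o(1)$ as $M\to\infty$, uniformly in $\tau$ and in the problem.

Pick $z$ in the $i$-th interval and set $\gamma_i=g_z-\ell_i$. Given a test for $W$, reject also when $\langle\gamma_i,\tilde X\rangle>M^{-1/2}$ for some $i$. By (F4), the level increases by at most $2ne^{-\sqrt M/16}$.

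Let $v\in V$. If $\langle\gamma_i,v\rangle\ge3M^{-1/2}$ for some $i$, the type II error is $\mathcal O(M^{-1/2})$ by Chebyshev's inequality. Otherwise $\langle\ell_i,v\rangle\ge1-3M^{-1/2}$ for all $i$. As $\langle\ell_i,\tilde v\rangle\ge1-4\sqrt2u_1/M\ge1/2$, we then have $v+6M^{-1/2}\tilde v\in W$. By (F2) and (F3), the error over $V$ exceeds the error over $W$ by at most $o(1)$.

For the converse, write $\bar g=g^++g^-$, where $g^+=g_{z_0}\mathbf 1_{\{q>0\}}$ and $g^-=g_{z_1}\mathbf 1_{\{q\le0\}}$. The remaining parts of $g_{z_0}$ and $g_{z_1}$ are dominated by $g_{\tilde z}$, so $\|g^\pm\|^2\ge M^2/2$. Moreover $g_z\ge g^+$ for $z<z_0$, and $g_z\ge g^-$ for $z>z_1$.

Let $v\in W$, and let $v'$ be the restriction of $v+2\bar g/M^2$ to the support of $\bar g$. By the above, $\langle g_z,v'\rangle\ge1$ for all $z>0$. It follows that the compact convex set
$$\{(\langle p,y\rangle,\langle pq,y\rangle):\ 0\le y\le v'\}$$
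meets $[1,\infty[\times]-\infty,0]$. Indeed, strict separation would otherwise give $\lambda,\nu\ge0$ with $\langle p(\lambda-\nu q)_+,v'\rangle<\lambda$. Then $\lambda>0$, we may take $\nu>0$ by continuity, and $z=\nu/\lambda$ gives a contradiction.

Dividing the corresponding $y$ by $\langle p,y\rangle$, we find $v''\in V$ with $v''\le v+2\bar g/M^2$. Given a finitely supported prior on $W$, use the Neyman–Pearson test of its image under $v\mapsto v''$. By (F1) and (F2), the error over $W$ exceeds the error over $V$ by at most $6/M$.

*Step 3: comparing the two models over $W$.* Fix $M$, hence $J$, and let $\tau\to0$. Membership in $W$ depends only on $v_I$ and on the numbers $h_B=\langle e_B,v\rangle/\sqrt2$. Call $v$ *flat* if it equals $\sqrt2\sum_Bh_Be_B$ outside $I$.

Let $\mathcal R$ be the model in which we observe $X_I$ and independent $G_B\sim\mathcal N(h_B,1)$. In (2.3), the statistics $X_I$ and $\langle e_B,X\rangle$ follow $\mathcal R$, and they are sufficient for flat $v$. So $\mathcal R$ and (2.3) have the same minimax error over $W$. It remains to compare $\mathcal R$ with the original model.

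In the original model, set $G_B'=T_{e_B}/\sqrt2$. Fix a large $\Gamma$, and add to each test built below the rejection region $\{\max G_B>\Gamma\}$ or $\{\max G'_B>\Gamma\}$. By (F4), this raises the level by at most $J/\Gamma^2$, and makes the type II error $\mathcal O(1/\Gamma)$ when some $h_B$ exceeds $2\Gamma$. We therefore only need to consider $\max h_B\le2\Gamma$.

We have
$$G_B'-h_B=\langle e_B,\xi^2-1\rangle/\sqrt2+\sqrt2\langle e_B\mu,\xi\rangle,$$
and the last term has variance at most $6\Gamma\max e_B\to0$. By Lyapunov's theorem, the Kolmogorov distance between the laws of $G_B'$ and $G_B$ tends to zero uniformly. Now plug the $G_B'$ into a Neyman–Pearson test of $\mathcal R$. This test is monotone in each of these independent arguments, so its level and power change by at most the sum of the Kolmogorov distances. By (F1) and (F3), the original minimax error is at most that of $\mathcal R$ plus $\mathcal O(1/\Gamma+J/\Gamma^2)+o(1)$.

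Conversely, work under $\mathbb P_0$ and let $G_B$ be the standard Gaussian quantile transform of $G_B'$. Then $G_B-G_B'\to0$ in probability. For flat $v$, the expansion $\ln\cosh y=y^2/2-y^4/12+\mathcal O(y^6)$ shows that the log-likelihood ratio of the block $B$ is $h_BG_B-h_B^2/2+o_{\mathbb P}(1)$. By Scheffé's lemma, the likelihood ratio differs from $e^{h_BG_B-h_B^2/2}$ by $o(1)$ in $L^1(\mathbb P_0)$, uniformly for $h_B\le2\Gamma$.

So for any test $\psi$, the test $\mathbb E_0[\psi\mid X_I,(G_B)_B]$ of $\mathcal R$ has the same level, and its power is within $o(1)$ of the power of $\psi$ at the flat $v$. This gives the reverse inequality.

To conclude, we choose $M$, then $\Gamma$, then $\tau$. ∎

### 4.4 Proof of Theorem 1, item 3

(a) By (4.12), relation (2.6) is equivalent to
$$\ln\beta(\alpha)=-U^2/2+\sigma H^{(\alpha)}+o(\sigma).$$
If $\varpi\to0$, then $\zeta$ is asymptotically standard Gaussian under $\mathbb P_0$. The relation follows from (4.10) with $y=H^{(\alpha)}+\eta$ and (4.11) with $y=H^{(\alpha)}-\eta$, since $\eta>0$ is arbitrary.

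Conversely, assume (2.6) for all $\alpha$, and let $\zeta_\infty$ be a limit in law of $\zeta$ along a subsequence. The moments converge by (4.2). If $y$ is a continuity point and $\mathbb P(\zeta_\infty>y)<\alpha$, then (4.10) gives $H^{(\alpha)}\le y$. Hence $\mathbb P(\zeta_\infty>y)\ge1-\Phi(y)$. As $\zeta_\infty$ is centered, it must be standard Gaussian. Therefore
$$\varpi^3\le\sum_kw_k^{*3}/\sigma^3=\mathbb E_0\zeta^3\to0 .$$

(b) Sufficiency is the result recalled in Section 2.2. Assume (2.2) for all $\alpha$, and pass to a subsequence along which $u\to u_\infty$. Let $L=L_{\tilde v}$ and $L_\infty=e^{u_\infty\xi_0-u_\infty^2/2}$, with $\xi_0$ standard Gaussian. For all $t>0$ and all $\alpha$ we have $\mathbb E_0\min(L,t)\le t\alpha+\beta(\alpha)$. Thus
$$\limsup\mathbb E_0\min(L,t)\le\inf_\alpha\big[t\alpha+\Phi(H^{(\alpha)}-u_\infty)\big]=\mathbb E\min(L_\infty,t).$$
Now
$$-\mathbb E_0\ln L=\int_0^\infty\big[\min(1,t)-\mathbb E_0\min(L,t)\big]\frac{dt}{t^2},$$
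with a non-negative integrand, and the same identity holds for $L_\infty$. Fatou's lemma gives $\liminf\sum\mathcal K(\tilde v_k)\ge u_\infty^2/2$.

Since $\sum\tilde v_k^2/4=u^2/2$, the sum of the non-negative terms $\tilde v_k^2/4-\mathcal K(\tilde v_k)$ tends to zero. The function $t^2/4-\mathcal K(t)$ is continuous and positive for $t>0$, and $\max\tilde v_k$ is bounded. Hence $2u\omega_0=\max\tilde v_k\to0$. ∎

### 4.5 Proof of Proposition 1

Write $X_{(i)}=X_{l(m+i)}$, and similarly for the other sequences. Set $\Lambda=(\rho_0|X_{(0)}|+\rho_1|X_{(1)}|)/\rho$. By passing to subsequences, we may assume that $(\rho_0,\rho_1)/\rho$ converges. The limiting null distribution function of $\Lambda$ is continuous and strictly increasing on $[0,\infty[$.

The filter $v^\circ$ with entries $\rho_0^2,\rho_1^2$ at $l(m),l(m+1)$ is saturated, and $L_{v^\circ}\ge\frac14e^{\rho\Lambda-\rho^2/2}$. So for any test $\psi$ and any $y$,
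$$\beta(\psi)\ge\tfrac14e^{\rho y-\rho^2/2}\,\mathbb E_0\big[(1-\psi)\mathbf 1_{\{\Lambda\ge y\}}\big]. \tag{4.13}$$
Taking $y=Q^{(\alpha)}-\eta$ with $\eta>0$ arbitrary gives $\ln\beta(\alpha)\ge-\rho^2/2+\rho Q^{(\alpha)}+o(\rho)$.

For the upper bound we exhibit a data-dependent point of $\mathcal D$. For $i=0,1$, let $1+w_{(i)}$ be the point of $[\rho^{1/2},\rho^{3/2}]$ closest to $\rho_i/|X_{(i)}|$. Then $c_{(0)},c_{(1)}\in[1-\rho^{-1/2},1[$. These two values determine $c=p(\lambda-\nu q)_+$. For large $\rho$ we have $\nu>0$ and $\lambda=c_{(0)}\rho_0^2+c_{(1)}\rho_1^2$, and for every $i$
$$c_{(i)}=e^{2t_1i}\Big(c_{(0)}-\big(c_{(0)}-e^{-2t_1}c_{(1)}\big)\kappa_i\Big)_+,\qquad\kappa_i=\frac{A(m+i)-A(m)}{A(m+1)-A(m)} .$$
In the three cases of Table 1, $\kappa_i$ increases with $i$, satisfies $\liminf_{m\to\infty}\kappa_i\ge i$, and is at least $-C'|i|$ for $i<0$. Hence $c_{(i)}$ vanishes beyond a fixed $i$, and is $\mathcal O(|i|e^{-2t_1|i|})$ for $i<0$. For $i\ne0,1$, the strict convexity of $i\mapsto e^{-2t_1i}$ gives
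$$\limsup c_{(i)}\le e^{2t_1i}\big(1-(1-e^{-2t_1})i\big)_+<1 .$$

An index $l$ with $n(l)=n$ is determined by $(l_2,\dots,l_d)$. It satisfies $\sum_j(l_j-1)\le l(n)_1-1$, and therefore
$$c_l\le c_{l(n)}\exp\Big(-2\sum_{j\ge2}(t_1-t_j)(l_j-1)\Big).$$
So outside $\{l(m),l(m+1)\}$, the $c_l$ stay away from 1 and the sum of the $w_l$ is bounded, uniformly in the data. Thus $\langle c,w\rangle\le2\rho^{3/2}+\mathcal O(1)\le\lambda$, and the pair belongs to $\mathcal D$. By (4.4), $u\to\infty$. Also $\sqrt2u\le\|v^\circ\|\le\rho^2$.

The filter depends only on $X_{(0)}$ and $X_{(1)}$. Hence, under $\mathbb P_0$,
$$2S\le-\rho^2+\sum_{i=0}^1\Big[(1+w_{(i)})X_{(i)}^2+\frac{\rho_i^2}{1+w_{(i)}}\Big]+\mathcal O_{\mathbb P}(1).$$
With probability tending to one, $|X_{(i)}|\ge\rho^{-1/2}$, and then the bracket is at most $2\rho_i|X_{(i)}|+\rho^{1/2}X_{(i)}^2$. So $S\le-\rho^2/2+\rho\Lambda+o_{\mathbb P}(\rho)$, which gives
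$$t^{(\alpha)}\le-\rho^2/2+\rho Q^{(\alpha)}+o(\rho).$$
We conclude with (2.4) and (4.12). ∎

### 4.6 Proof of Proposition 2

Suppose the claim is false. Along a subsequence, $(\rho_0,\rho_1)/\rho$ converges to a point with positive coordinates, and $\ln\beta(\psi)=-\rho^2/2+\rho Q^{(\alpha)}+o(\rho)$. By (4.13),
$$\mathbb P_0(\psi=0,\ \Lambda\ge Q^{(\alpha)}+\eta)\to0\qquad\forall\eta>0 .$$
Since $\mathbb P_0(\psi=0)\ge1-\alpha=\mathbb P_0(\Lambda\le Q^{(\alpha)})$, the symmetric difference of $\{\psi=0\}$ and $\{\Lambda\le Q^{(\alpha)}\}$ has probability tending to zero.

Conditioning on the other coordinates, we find planar sets $\{\gamma_0x_0^2+\gamma_1x_1^2\le t'\}$ that converge in Gaussian measure to a non-degenerate rhombus. Normalize $(\gamma_0,\gamma_1,t')$ to have unit length and extract a limit. Up to a null set, the rhombus is then the set where a non-zero polynomial of degree at most 2 is non-positive. This polynomial vanishes on the four sides, and hence on four distinct lines, which is impossible. ∎

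## References

[1] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606, 2002.

[2] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30:207–216, 1975.

[3] Y. Cao, V. Guigues, A. Juditsky, A. Nemirovski and Y. Xie. Change detection via affine and quadratic detectors. arXiv:1608.00524.

[4] M. S. Ermakov. Minimax detection of a signal in Gaussian white noise. *Theory Probab. Appl.*, 35:667–679, 1990.

[5] M. S. Ermakov. Nonparametric hypothesis testing with small type I or type II error probabilities. *Probl. Inf. Transm.*, 44:119–137, 2008.

[6] Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.*, 2:85–114, 171–189, 249–268, 1993.

[7] Yu. I. Ingster, B. Laurent and C. Marteau. Signal detection for inverse problems in a multidimensional framework. arXiv:1402.4773.

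[8] Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. *Ann. Statist.*, 40:1524–1549, 2012.

[9] P. Ji and M. Nussbaum. Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

[10] I. Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593.

[11] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.*, 28, 2018.

[12] B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.*, 6:91–122, 2012.

[13] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44:1573–1582, 2015.

[14] C. Marteau and T. Sapatinas. A unified treatment for non-asymptotic and asymptotic approaches to minimax signal detection. arXiv:1406.5387.

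[15] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.
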